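# The Size of Robust Overfitting: Attack Information and Ensemble Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennouna, Lucas and Van Parys traced robust overfitting to an *adversary shift*, the change of the attack with the training data. They showed that its contribution is nonnegative but left its size open. We show that its size is governed by information. If an adversarial example carries $I$ nats about the trained model, then on a class of VC dimension $V$ the overfitting gap of any training algorithm on $n$ samples is $O(\sqrt{V(1+I)\log n/n})$. This is optimal, including the logarithm. The bound extends to real-valued losses and to a high-probability certificate under poisoning.

An attack on an ensemble must divide its information among the members. Using this, we determine the trade-off between data and ensemble size. Against perturbations described by $b$ nats, the minimax excess robust risk achievable with $k$ models is $\tilde\Theta(\sqrt{V(1+b/k)/n})$. Bagged adversarial training attains this rate, and no other way of combining $k$ models improves on it. The same law gives the worst-case overfitting of ensembles of two-layer ReLU networks under $\ell_\infty$ attacks.

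## 1 Introduction

Networks that generalize well under standard training often overfit under adversarial training (AT) (Madry et al., 2018; Rice et al., 2020). We ask what determines the size of this effect and what it costs to remove.

**Adversary shift.** Bennouna et al. (2023) split the overfitting gap of AT into two terms. The first is the gap under an attack built against an independently trained model. The second, the adversary shift, is the extra loss incurred when the attack is built against the deployed model. They prove that the shift is nonnegative, but give no rate for it.

**Certificates.** The same authors show that their holistic robust (HR) loss bounds the test loss with high probability. That guarantee needs no assumption on the model class. However, it becomes informative only when $n$ exceeds a covering number of the data support, which is in general exponential in the input dimension.

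**Ensembles.** For binary classifiers, two extremes are understood. If each point has $e^b$ perturbations, a single adversarially trained model learns from about $Vb$ samples (Attias et al., 2022). A sufficiently large ensemble learns from about $V$ samples (Montasser, 2026; Hanneke and Shaeiri, 2026). These results do not say what an ensemble of ten or a hundred models achieves. Approximating the infinite ensemble by $k$ samples from it costs an additive $\sqrt{b/k}$. That cost is vacuous for $k<b$ and does not decrease with $n$.

### 1.1 Contributions

First, we prove a certificate of PAC-Bayesian form in which the prior and posterior are placed on *attacks* (Theorem 3.1). The standard generalization rate is multiplied by the square root of one plus their divergence. Theorem 3.3 shows that this is optimal up to a constant.

Second, we prove our main result, a law for every ensemble size. The overfitting gap of $k$ bagged models is at most the standard rate times $\sqrt{1+b/k}$, for any bounded loss and any training algorithm (Theorem 4.1). In the realizable case, the majority vote has error $\tilde O(V(1+b/k)/n)$ (Theorem 4.2). Up to logarithms, both rates are minimax optimal among all learners that output a function of $k$ models (Theorem 4.3). So for $k\le b$, worst-case robust generalization depends on data and ensemble size through the product $nk$.

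Finally, we show that the law is attained by exact AT minimizers over norm-bounded two-layer ReLU networks (Theorem 5.1).

### 1.2 Related work

**Robust learning by ensembles.** Montasser et al. (2019) showed that a single model from the class may fail at every sample size. Montasser (2026) proved that bagging $O(V^*)$ models is optimal in the realizable case, where $V^*$ is the dual VC dimension, and treated the agnostic case by boosting. He also showed that, with no limit on the perturbation sets, fewer than $V^*$ oracle calls can fail at every sample size. Hanneke and Shaeiri (2026) obtained the optimal realizable and agnostic rates by bagging over all subsamples. We use their subsampling scheme and the leave-one-out viewpoint of both papers. Those proofs fix one adversarial example per data point. This is impossible for a small ensemble, because its adversarial examples depend on which members were drawn. Lemma A.1 quantifies the cost of that dependence.

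**Information and generalization.** Russo and Zou (2016) and Xu and Raginsky (2017) bound generalization by the information that the model carries about the sample. Here that information may be infinite, and only the information in one adversarial example matters. Our proof uses a log-exponential loss, related to the objectives of Rice et al. (2021) and Robey et al. (2022), and offset processes in the spirit of Liang et al. (2015). Ashtiani et al. (2020) connect query-limited attacks to robust learnability.

**Lower bounds.** Yin et al. (2019) prove dimension-dependent lower bounds on adversarial Rademacher complexity under Euclidean and spectral norm constraints. Our abstract constructions adapt an idea of Montasser et al. (2019), in which a perturbation names the model it attacks. Our ReLU construction uses the perturbation as a proof of proximity (Ben-Sasson et al., 2006), checked by nested codes like those of Kumar and Mon (2024) and Cohen and Yankovitz (2024).

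## 2 Preliminaries: Learning under evasion

Let $\ell:\Theta\times\mathcal Z\to[0,1]$ be a loss, and let $S=(Z_1,\dots,Z_n)$, $n\ge3$, be IID from $\mathcal D$. At test time, $z$ may be replaced by any point of a set $\mathcal N(z)\ni z$. Write

$$\ell^{\mathcal N}(\theta,z)=\sup_{u\in\mathcal N(z)}\ell(\theta,u),\qquad \mathcal L(\theta)=\mathbb E_{\mathcal D}\,\ell^{\mathcal N}(\theta,Z).$$

The AT loss $\hat{\mathcal L}_T(\theta)$ is the average of $\ell^{\mathcal N}(\theta,\cdot)$ over a sample $T$, and is zero if $T$ is empty. We assume the usual measurability conditions. The letters $C,c$ denote positive universal constants.

**The standard rate.** Let $H(\eta,m)$ be the logarithm of the sup-norm $\eta$-covering number of $\{(\ell(\theta,u_t))_{t\le m}:\theta\in\Theta\}$, maximized over $u_1,\dots,u_m\in\mathcal Z$. Define

$$h_l=\max_{n\le m\le n^{3n}}\frac{H(2^{-l},m)}{\ln m},\qquad \mathfrak C=1+\sum_{l\ge1:\ 2^l\le64n}2^{-l}\sqrt{h_l},\qquad R_n=\mathfrak C\sqrt{\frac{\ln n}{n}}.$$

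The rate $R_n$ does not involve $\mathcal N$. It has the familiar size in the following two cases (Appendix A.3).

- If the loss class has VC dimension or pseudo-dimension $V\ge1$, then $R_n\le C\sqrt{V\ln n/n}$.
- If its Rademacher complexity on any $m$ points is at most $B_0/\sqrt m$ for all $m$, with $B_0\ge1$, then $R_n\le CB_0(\ln n)^{5/2}/\sqrt n$.

**The size of the threat.** We say that the threat has size at most $b$ if every $\mathcal N(z)$ has a subset $\mathcal N_0(z)$ of at most $e^b$ points with the following property. For each $u\in\mathcal N(z)$, some $u'\in\mathcal N_0(z)$ satisfies $\sup_\theta|\ell(\theta,u)-\ell(\theta,u')|\le1/n$.

For 8-bit images with $d$ coordinates and $\ell_\infty$ radius $8/255$, one can take $b=d\ln17$. For a $\Lambda$-Lipschitz loss and a norm ball of radius $\epsilon$ in $\mathbb R^d$, one can take $b=d\ln(1+2\epsilon\Lambda n)$.

## 3 Adversarial training and information

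An *attack* is a Markov kernel $K(\cdot\mid z)$ supported on $\mathcal N(z)$. Its test loss is $\mathcal L(\theta,K)=\mathbb E\,\ell(\theta,U)$, where $Z\sim\mathcal D$ and $U\sim K(\cdot\mid Z)$. A *prior* $\pi$ is an attack that does not depend on the sample, although it may depend on $\mathcal D$ and on the training algorithm. Put

$$\mathrm{KL}(K\|\pi)=\mathbb E_Z\,\mathrm{KL}\big(K(\cdot\mid Z)\,\|\,\pi(\cdot\mid Z)\big).$$

**Theorem 3.1 (Information certificate).** Fix a prior $\pi$ and $r>0$. With probability at least $1-e^{-rn}$,

$$\mathcal L(\theta,K)\le\hat{\mathcal L}_{S'}(\theta)+\alpha+\sqrt{r/2}+CR_n\sqrt{1+\mathrm{KL}(K\|\pi)}$$

holds simultaneously for all $\theta$, all attacks $K$, all $\alpha$, and all samples $S'$ obtained by replacing at most $\alpha n$ points of $S$.

The first three terms are the upper bound on the HR loss given by Pinsker's inequality. The last term takes the place of the covering-number prefactor in the HR guarantee.

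**Corollary 3.2.** Let $\hat\theta$ be the output of any algorithm on $S$. Let $Z$ be a fresh test point, and let $U\in\mathcal N(Z)$ be produced by any attacker. Then

$$\mathbb E\big[\ell(\hat\theta,U)-\hat{\mathcal L}_S(\hat\theta)\big]\le CR_n\sqrt{1+I(U;\hat\theta\mid Z)}.$$

This quantifies the decomposition of Bennouna et al. (2023). Their first term concerns an attack with $I=0$, so it is at most $CR_n$. *Any overfitting beyond the standard rate is therefore adversary shift.*

The corollary also covers restricted attackers. One that makes $q$ adaptive queries to a binary classifier has $I\le q\ln2$. It can expose a gap of at most $CR_n\sqrt{1+q}$, in any dimension.

**Theorem 3.3 (Tightness).** Let $V,I\ge1$ be integers and $n\ge(16VI)^2$. There are a $\{0,1\}$-valued loss class of VC dimension at most $V$, perturbation sets, a distribution and a prior with two properties. Every model has an optimal attack $K$ with $\mathrm{KL}(K\|\pi)\le I$. Every AT minimizer satisfies

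$$\mathbb E\big[\mathcal L(\hat\theta)-\hat{\mathcal L}_S(\hat\theta)\big]\ge c\sqrt{VI\ln n/n}.$$

Theorem 3.1 and Corollary 3.2 are proved in Appendix A, and Theorem 3.3 in Appendix C.

## 4 A law for ensembles

A defender cannot limit what a white-box attacker sees. But a perturbation holds at most $b$ nats. If it must attack $k$ independently randomized models at once, it holds on average at most $b/k$ nats about each. We apply this observation to the following algorithm.

> **Algorithm 1: Bagged adversarial training** (Breiman, 1996; Hanneke and Shaeiri, 2026)
>
> **Input:** Sample $S$ and training rules $A_1,\dots,A_k$, possibly randomized.
>
> For $j=1,\dots,k$, independently: keep each point of $S$ with probability $1/2$ to form $T_j$, and set $\theta_j=A_j(T_j)$.
>
> **Output:** The average of the $k$ predictors.

The attacker sees all the members. Define

$$\mathcal L(\theta_{1:k})=\mathbb E_Z\sup_{u\in\mathcal N(Z)}\frac1k\sum_{j=1}^k\ell(\theta_j,u),\qquad \mathcal G_k=\mathbb E\Big[\mathcal L(\theta_{1:k})-\frac1k\sum_{j=1}^k\hat{\mathcal L}_{T_j}(\theta_j)\Big].$$

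If the loss is convex in the prediction, $\mathcal L(\theta_{1:k})$ bounds the adversarial test loss of the averaged predictor. For binary classifiers, it equals the expected adversarial error of the vote thresholded at one uniformly random, public level.

**Theorem 4.1 (Ensemble law).** If the threat has size at most $b$, then for every $\mathcal D$, every $k\ge1$ and all training rules,

$$\mathcal G_k\le CR_n\sqrt{1+b/k}.$$

In particular, if the rules minimize the AT loss, then

$$\mathbb E\,\mathcal L(\theta_{1:k})\le\inf_\theta\mathcal L(\theta)+CR_n\sqrt{1+b/k}.$$

The first bound assumes nothing about optimization. It applies to PGD training and HR training, stopped at any epoch. When the data can be fit robustly, the rate is faster.

**Theorem 4.2 (Realizable case).** Let the loss class be $\{0,1\}$-valued with VC dimension $V\ge1$, let the threat have size at most $b$, and suppose $\mathcal L(\theta^*)=0$ for some $\theta^*$. Run Algorithm 1 with one deterministic AT minimizer. The probability that some $u\in\mathcal N(Z)$ is misclassified by at least half of the members is at most

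$$\frac{CV}{n}\Big(\frac bk+\ln n\Big).$$

Call a learner a *$k$-model learner* if its output predicts label $1$ at $x$ with probability $F(h_1(x),\dots,h_k(x))$. The classifiers $h_j$ must belong to the class. They and the function $F:\{0,1\}^k\to[0,1]$ may depend arbitrarily on the data. This includes bagging, boosting and stacking.

**Theorem 4.3 (Minimax optimality).** Let $k\ge1$, $b\ge0$, and let $V\ge2\log_2(2k)$ be an integer. Put $V_k=V(1+b/k)/\log_2(2k)$. There is a class of VC dimension at most $V$, with perturbation sets of at most $e^b$ points, such that for every $n$ and every $k$-model learner:

1. On some distribution, its expected adversarial error is at least $\inf_\theta\mathcal L(\theta)+c\min\{1,\sqrt{V_k/n}\}$.
2. On some robustly realizable distribution, its expected adversarial error is at least $c\min\{1,V_k/n\}$.

The sample complexity of excess error $\eta$ with $k$ models is therefore $\tilde\Theta(V(1+b/k)/\eta^2)$ in general, and $\tilde\Theta(V(1+b/k)/\eta)$ in the realizable case. The proofs are in Appendices B and C.

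## 5 ReLU networks

Consider networks $f(x)=a_0+\sum_ha_h(w_h\cdot x+c_h)_+$ on $[0,1]^d$, of any finite width, with path norm

$$|a_0|+\sum_h|a_h|(\|w_h\|_1+|c_h|)\le B.$$

The prediction $p(x)$ is $f(x)$ clipped to $[0,1]$, and the loss is $|p(x)-y|$. The attacker moves $x$ within the cube by at most $\epsilon$ in $\ell_\infty$.

**Theorem 5.1.** Let $B\ge2$, $0<\epsilon<1/2$ and $d\ge4\log_2(4n)$. Put

$$\Gamma=\min\Big\{1,\ \frac B{\sqrt n}+B\min\Big(\epsilon,\sqrt{\frac d{kn}}\Big)\Big\}.$$

1. For all distributions and training rules, $\mathcal G_k\le\Gamma\cdot\mathrm{polylog}(ndB)$.
2. Suppose $nk\le d^2/256$ or $\epsilon\ge1/4$. There are a distribution and rules $A_1,\dots,A_k$, each returning a network with zero AT loss, with the following property. Whichever subsamples of $S$ the rules are given, every weighted average of their predictors has adversarial test loss at least $\Gamma/\mathrm{polylog}(nd)$.

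For one network, the adversary shift can thus exceed the standard rate by a factor of about $\sqrt d$. Using $k$ networks reduces that factor to $\sqrt{1+d/k}$.

The networks in part 2 have zero loss on every training perturbation. They therefore also minimize every reweighting of the training losses, including the minibatch HR objective implemented by Bennouna et al. (2023). The proof is in Appendix D.

## 6 Discussion & Conclusion

Worst-case robust overfitting is ordinary statistical error amplified by the information in an adversarial example. An ensemble divides that information among its members, and up to logarithms no combination of $k$ models can do better.

The results have limits. The ensemble bounds hold in expectation and assume unpoisoned data, while Theorem 3.1 holds with high probability and allows poisoning. Theorem 4.3 covers all $k$-model learners on a constructed class. Theorem 5.1 concerns a standard class, but its lower bound uses particular minimizers, and we do not claim that gradient descent selects them.

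## A Proof of the information certificate

For a probability measure $\pi$ on $\mathcal Z$ and $\beta>0$, define the soft loss

$$\ell^\beta(\theta,\pi)=\beta\ln\mathbb E_{U\sim\pi}\,e^{\ell(\theta,U)/\beta}\in[0,1].$$

For every probability measure $\mu$, the Donsker–Varadhan inequality gives

$$\mathbb E_{U\sim\mu}\,\ell(\theta,U)\le\ell^\beta(\theta,\pi)+\beta\,\mathrm{KL}(\mu\|\pi).\tag{1}$$

### A.1 The main lemma

The lemma compares the soft loss on omitted points with the full adversarial loss on retained points.

**Lemma A.1.** Let $N\in\{n,n+1\}$. Fix points $z_1,\dots,z_N$ and probability measures $\pi_i$ on $\mathcal N(z_i)$. Let $\sigma$ be uniform on $\{0,1\}^N$. For every $\beta>0$,

$$\mathbb E_\sigma\sup_\theta\frac2N\sum_{i=1}^N\Big[(1-\sigma_i)\,\ell^\beta(\theta,\pi_i)-\sigma_i\,\ell^{\mathcal N}(\theta,z_i)\Big]\le C\Big(\beta+\frac{R_n^2}\beta\Big).$$

*Proof.* The left side is at most $2$ and $R_n^2\ge1/n$, so we may assume $\beta\ge1/n$. Put $J=\lceil\log_2n\rceil$. For $0\le j\le J$, put $\tau_j=2^j\ln n$ and $M_j=ne^{\tau_j}$. Then $n\le NM_j\le n^{3n}$ and $\ln(NM_j)\le4\tau_j$. Hence

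$$H(2^{-l},NM_j)\le4\tau_jh_l.\tag{2}$$

*Step 1: Replace each prior by random lists.* Fix $i$ and $\theta$, and write $\phi=\ell(\theta,\cdot)$. Choose quantiles $0\le q_0\le\dots\le q_J\le1$ with $\pi_i(\phi>q_j)\le e^{-\tau_j}\le\pi_i(\phi\ge q_j)$. Set

$$g^*=\max\Big\{q_0,\ \max_{j\ge1}(q_j-\beta\tau_j/4)\Big\}.$$

Since $\tau_{j-1}=\tau_j/2$ and $\tau_J\ge1/\beta$,

$$\mathbb E_{\pi_i}e^{\phi/\beta}\le e^{q_0/\beta}+\sum_{j=1}^Je^{q_j/\beta-\tau_j/2}+e^{1/\beta-\tau_J}\le e^{g^*/\beta}\Big(2+\sum_{j\ge1}e^{-\tau_j/4}\Big)\le4e^{g^*/\beta}.$$

Draw $u_{i1},u_{i2},\dots$ IID from $\pi_i$, independently of $\sigma$. Let $m_j=\max_{t\le M_j}\phi(u_{it})$, and define $g$ like $g^*$ with $m_j$ in place of $q_j$. We have $\Pr(m_j<q_j)\le e^{-n}$ and $(J+1)e^{-n}\le1/n\le\beta$. Therefore

$$\ell^\beta(\theta,\pi_i)\le\mathbb E_{\text{lists}}\,g+3\beta.$$

Move this expectation outside the supremum over $\theta$. It now suffices to prove the lemma for fixed lists, with $g$ in place of $\ell^\beta$. From here on, $g$ and $m_j$ are vectors indexed by $i$ that depend on $\theta$.

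*Step 2: Split into layers.* For $j\ge1$, put $\Delta_j=m_j-m_{j-1}\ge0$ and $\gamma_j=\beta\tau_j/8$. Since $\gamma_1+\dots+\gamma_j\le\beta\tau_j/4$, we have coordinatewise

$$g\le m_0+\sum_{j=1}^J(\Delta_j-\gamma_j)_+,\qquad\ell^{\mathcal N}\ge m_0+\sum_{j=1}^J\Delta_j.$$

Write $\xi_i=1-2\sigma_i$. The sum over $i$ that we must bound is at most $\sum_i\xi_im_{0,i}+\sum_jY_j(\theta)$, where

$$Y_j(\theta)=\sum_i\big[(1-\sigma_i)(\Delta_{j,i}-\gamma_j)_+-\sigma_i\Delta_{j,i}\big].$$

Taking maxima is 1-Lipschitz in the sup-norm. So (2) and Dudley's chaining bound, stopped at scale $1/n$, give

$$\mathbb E\sup_\theta\sum_i\xi_im_{0,i}\le C\mathfrak C\sqrt{N\ln n}.\tag{3}$$

*Step 3: Every layer has the same cost.* We claim that

$$\mathbb E\sup_\theta Y_j(\theta)\le C\mathfrak C^2\tau_j/\gamma_j=8C\mathfrak C^2/\beta.\tag{4}$$

Drop the index $j$. If $\gamma\ge1$ then $Y\le0$, so assume $\gamma<1$. Let $l^*$ be the least integer with $2^{2-l^*}\le\gamma/2$. Then $\gamma/2<2^{3-l^*}$. Since $\gamma\ge1/(4n)$, we also have $2^{l^*}\le64n$.

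For $1\le l\le l^*$, inequality (2) gives an approximation $\Delta^{(l)}$ of $\Delta$, with sup-norm error at most $2^{1-l}$, that takes at most $e^{4\tau h_l}$ values as $\theta$ varies. Put $a^{(0)}=0$ and $a^{(l)}=(\Delta^{(l)}-2^{1-l}-\gamma/2)_+$. Then

$$(\Delta-\gamma/2-2^{2-l})_+\le a^{(l)}\le(\Delta-\gamma/2)_+.$$

In particular,

$$(\Delta-\gamma)_+\le a^{(l^*)}\le\Delta-\tfrac\gamma2\mathbf 1\{\Delta>\gamma/2\}.$$

The increment $w^{(l)}=a^{(l)}-a^{(l-1)}$ has three properties. It vanishes wherever $\Delta\le\gamma/2$. Its sup-norm is at most $\eta_l=2^{3-l}$. It takes at most $e^{8\tau h_l}$ values.

Let $\rho_l=\gamma2^{-l}\sqrt{h_l}/(2\mathfrak C)$, so that $\sum_l\rho_l\le\gamma/2$ and $\rho_l\le\eta_l$. It follows that

$$Y(\theta)\le\sum_{l=1}^{l^*}\sum_i\Big[\xi_iw_i^{(l)}-\rho_l\sigma_i\mathbf 1\{w_i^{(l)}\ne0\}\Big].$$

A level with $h_l=0$ has only one possible increment and contributes zero in expectation. At any other level, fix a possible increment $w$. When $w_i\ne0$, the $i$th summand equals $\xi_i(w_i+\rho_l/2)-\rho_l/2$. Its moment generating function at $\lambda=4\rho_l/(9\eta_l^2)$ is at most

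$$\exp\big(9\lambda^2\eta_l^2/8-\lambda\rho_l/2\big)=1.$$

The expected maximum over all possible increments is therefore at most

$$8\tau h_l/\lambda\le C\,\frac{\tau\mathfrak C}\gamma\,2^{-l}\sqrt{h_l}.$$

Summing over $l$ proves (4).

Together, Step 1, (3) and (4) bound the left side of the lemma by $C(\beta+R_n+J\mathfrak C^2/(\beta n))$. The claim follows from $J\le C\ln n$ and $2R_n\le\beta+R_n^2/\beta$. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.2

Define

$$X_\beta=\sup_\theta\big[\mathbb E_Z\,\ell^\beta(\theta,\pi(\cdot\mid Z))-\hat{\mathcal L}_S(\theta)\big].$$

Draw an independent sample $(Z_i')$ and independent fair bits $\sigma_i$. Put $z_i=Z_i$ if $\sigma_i=1$, and $z_i=Z_i'$ otherwise. The sequence $(z_i)$ is independent of $\sigma$. Take $\pi_i=\pi(\cdot\mid z_i)$. Given $S$, the normalized sum in Lemma A.1 has conditional mean equal to the bracket defining $X_\beta$. Jensen's inequality and the lemma give

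$$\mathbb EX_\beta\le C(\beta+R_n^2/\beta).\tag{5}$$

For the theorem, set $\beta_t=2^{-t}R_n$ for integers $t\ge0$. Changing one sample point changes $X_\beta$ by at most $1/n$. By McDiarmid's inequality and a union bound, with probability at least $1-e^{-rn}$ we have, for all $t$,

$$X_{\beta_t}\le\mathbb EX_{\beta_t}+\sqrt{r/2}+\sqrt{(t+1)/(2n)}\le\sqrt{r/2}+C2^tR_n.$$

By (1), $\mathcal L(\theta,K)\le\hat{\mathcal L}_S(\theta)+X_{\beta_t}+\beta_t\mathrm{KL}(K\|\pi)$. If the divergence is finite, choose $t$ with $2^t\le\sqrt{1+\mathrm{KL}(K\|\pi)}<2^{t+1}$. Finally, use $\hat{\mathcal L}_S\le\hat{\mathcal L}_{S'}+\alpha$.

For the corollary, let $\pi$ be the law of $U$ given $Z$, and let $K$ be its law given $(Z,\hat\theta)$. The expected divergence is $I=I(U;\hat\theta\mid Z)$. Apply (1) and (5) with $\beta=R_n/\sqrt{1+I}$. ∎

### A.3 Bounds on the standard rate

For pseudo-dimension $V$, one has $H(\eta,m)\le V\ln(1+m/\eta)$ (Anthony and Bartlett, 1999, Theorem 12.2). Thus $h_l\le CV$ whenever $2^l\le64n$, and $\mathfrak C\le C\sqrt V$.

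Under the Rademacher assumption, the fat-shattering dimension at gap $t$ satisfies $v(t)\le4B_0^2/t^2$. The sup-norm entropy estimate of Rudelson and Vershynin (2006, (1.4)) implies, for $0<\delta<1$ and $0<\eta<1/2$,

$$H(\eta,m)\le C\,v(c\delta\eta)\,\ln(m/\eta)\,\ln^\delta(2m).$$

Also $H(1/2,m)=0$. Take $\delta=1/\ln n$. The last factor is then bounded for $m\le n^{3n}$. Hence $h_l\le C4^lB_0^2\ln^2n$, and $\mathfrak C\le CB_0\ln^2n$.

## B Proof of the ensemble law

Both proofs use $N=n+1$ IID points $z_1,\dots,z_N$. A vector $\sigma\in\{0,1\}^N$ selects a subsample, kept in its original order.

In *experiment $i$*, the vectors $\sigma^1,\dots,\sigma^k$ are independent and uniform subject to $\sigma_i^j=0$, and the resulting ensemble is tested on $z_i$. For each $i$, this has the law of Algorithm 1 tested on a fresh point.

*Proof of Theorem 4.1.* Condition on the points and on the internal randomness of the rules. Write $\theta_j(\sigma)$ for the output of $A_j$ on the subsample $\sigma$.

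In experiment $i$, let $U_i$ maximize $\sum_j\ell(\theta_j(\sigma^j),u)$ over $u\in\mathcal N_0(z_i)$. Let $\pi_i$ be the law of $U_i$. Under our conditioning, $\pi_1,\dots,\pi_N$ are fixed measures. The $\sigma^j$ are independent and $U_i$ takes at most $e^b$ values, so

$$\sum_{j=1}^kI(U_i;\sigma^j)\le I(U_i;\sigma^1,\dots,\sigma^k)\le b.$$

Apply (1) to the law of $U_i$ given $\sigma^j$, and average over $\sigma^j$ and $j$. The expected adversarial loss in experiment $i$ is at most

$$\frac1n+\frac{\beta b}k+\frac1k\sum_j\mathbb E_\sigma\big[2(1-\sigma_i)\,\ell^\beta(\theta_j(\sigma),\pi_i)\big],$$

where $\sigma$ is now uniform on all of $\{0,1\}^N$. Average over $i$, apply Lemma A.1 for each $j$, and remove the conditioning. This gives

$$\mathbb E\,\mathcal L(\theta_{1:k})\le\frac1k\sum_j\mathbb E\Big[\frac2N\sum_i\sigma_i\,\ell^{\mathcal N}(\theta_j(\sigma),z_i)\Big]+\frac1n+\frac{\beta b}k+C\Big(\beta+\frac{R_n^2}\beta\Big).\tag{6}$$

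It remains to identify the first term. Let $t_j(m)\in[0,1]$ be the expected training loss of $A_j$ on $m$ IID points, and let $M\sim\mathrm{Bin}(n,1/2)$. Since

$$\frac{2m}N\binom Nm2^{-N}=\binom n{m-1}2^{-n},$$

the $j$th expectation in (6) equals $\mathbb E\,t_j(M+1)$. The total variation distance between $M$ and $M+1$ is $\max_m\Pr(M=m)\le1/\sqrt n$. Moreover, $\mathbb E\,t_j(M)=\mathbb E\hat{\mathcal L}_{T_j}(\theta_j)$. Taking $\beta=R_n/\sqrt{1+b/k}$ proves the bound on $\mathcal G_k$.

For a minimizer, $\mathbb E\hat{\mathcal L}_{T_j}(\theta_j)\le\mathcal L(\theta)$ for every fixed $\theta$. This gives the second claim. ∎

*Proof of Theorem 4.2.* Condition on the points, which are robustly realizable almost surely. Write $\theta(\sigma)$ for the trained model, and let $Q_i$ be its law given $\sigma_i=0$. Put

$$q=\tfrac1{16}\exp\big(-4(b+\ln n)/k\big).$$

For each $i$, build a list of points of $\mathcal N_0(z_i)$, starting from the empty list. Let $E_i$ be the set of models that err somewhere on the list. While some $u$ satisfies $Q_i(\theta\notin E_i,\ \ell(\theta,u)=1)>q$, add it to the list. Each step increases $Q_i(E_i)$ by more than $q$, so the final list has at most $1/q$ points.

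Suppose that half of the members err at a common perturbation in experiment $i$. Since the loss is binary, we may take it in $\mathcal N_0(z_i)$. Either at least $k/4$ members lie in $E_i$, or at least $k/4$ members outside $E_i$ err at that point. By Markov's inequality and a union bound, this has probability at most

$$4Q_i(E_i)+e^b2^kq^{k/4}=4Q_i(E_i)+1/n.$$

Let $W(\theta)=\{i:\theta\in E_i\}$. By Sauer's lemma on the listed points, $W$ takes at most $P=(1+N/q)^V$ values. Zero training loss forces $\sigma$ to vanish on $W(\theta(\sigma))$. Thus $\Pr(|W(\theta(\sigma))|\ge t)\le P2^{-t}$, and

$$\sum_iQ_i(E_i)=2\,\mathbb E_\sigma|W(\theta(\sigma))|\le2\log_2P+4\le CV(b/k+\ln n).$$

Averaging over $i$ finishes the proof. ∎

## C Proofs of tightness

*Proof of Theorem 3.3.* Put $J=\lfloor\frac16\log_2n\rfloor$. For $1\le j\le J$, put $s_j=2^jI$ and $p_j=2^{-j}/(2J)$. A model consists of strings $\theta_{v,j}\in\{0,1\}^{s_j}$ for $v\in[V]$ and $j\in[J]$.

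A point is a tuple $(v,j,a,t,w)$ with $a\in[s_j]$, $t\in\{0,1\}$ and $w\in\{0,1\}^{s_1+\dots+s_j}$. The attacker may overwrite $w$. The loss is

$$\mathbf 1\{w=(\theta_{v,1},\dots,\theta_{v,j})\}\cdot\mathbf 1\{\theta_{v,j}(a)\ne t\}.$$

For two points with the same $v$, the sets of models with loss one are nested or disjoint. Such a pair is not shattered, so the VC dimension is at most $V$.

Give each cell $(v,j,a)$ mass $p_j/(Vs_j)$, with $t$ uniform and $w=0$. Put the remaining mass on an extra point with zero loss and no other perturbations. Let the prior draw $w$ uniformly. The attack that writes $(\theta_{v,1},\dots,\theta_{v,j})$ into $w$ is optimal, and its divergence is at most $\sum_j2p_js_j\ln2\le I$.

The adversarial loss is $\mathbf 1\{\theta_{v,j}(a)\ne t\}$, so every AT minimizer takes an empirical majority in each cell. Let $X$ be the difference between the counts of $t=1$ and $t=0$ in a cell. That cell contributes $\mathbb E|X|/(2n)$ to the expected gap.

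Our assumption on $n$ gives $\nu:=\mathbb EX^2=np_j/(Vs_j)\ge1$. Also $\mathbb EX^4\le\nu+3\nu^2\le4\nu^2$, so Hölder's inequality gives $\mathbb E|X|\ge\sqrt\nu/2$. The total gap is at least

$$\frac14\sum_{j=1}^J\sqrt{\frac{Vs_jp_j}n}=\frac14\sqrt{\frac{VIJ}{2n}}.\qquad∎$$

*Proof of Theorem 4.3.* We use the classical lower bounds for learning all binary functions on $D\ge2$ points. The minimax expected excess error is at least $c\min\{1,\sqrt{D/n}\}$ in general, and at least $c\min\{1,D/n\}$ in the realizable case (Devroye et al., 1996, Chapter 14). These are Bayes-risk bounds, so they also hold for randomized predictions. If $b<k\ln2$, apply them with $D=V$ and no perturbations.

Otherwise, put $s=\lfloor b/(k\ln2)\rfloor\ge1$ and $V'=\lfloor V/\log_2(2k)\rfloor\ge2$. A model consists of strings $\theta_1,\dots,\theta_{V'}\in\{0,1\}^s$. An input is $x=(v,a,t,y,w_1,\dots,w_k)$, with $v\in[V']$, $a\in[s]$, bits $t,y$, and $w_j\in\{0,1\}^s$. Its label is $y$. The attacker may overwrite the $w_j$, which gives $2^{sk}\le e^b$ perturbations. Define

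$$h_\theta(x)=y\oplus\mathbf 1\big\{\theta_v\in\{w_1,\dots,w_k\}\text{ and }\theta_v(a)\ne t\big\}.$$

If $m$ inputs with the same $v$ are shattered, at least $2^{m-1}$ values of $\theta_v$ misclassify the first one. At most $k$ values do so. Hence $m\le\log_2(2k)$, and the VC dimension is at most $V$.

Given any law $P$ of $(v,a,t)$, let $y$ be an independent fair bit and set $w=0$. Then $\mathcal L(\theta)=P(\theta_v(a)\ne t)$.

Suppose the learner outputs $F$ and $\theta^1,\dots,\theta^k$. Attack it with $w_j=\theta_v^j$. Let $e=(\theta_v^j(a))_{j\le k}$, and let $\bar e$ be its complement. The members output $e$ if $t=y$, and $\bar e$ otherwise. Averaged over $y$, the error is therefore $|p(v,a)-t|$, where

$$p(v,a)=\tfrac12\big(F(e)+1-F(\bar e)\big).$$

A sample from $P$ suffices to simulate the learner's input. We thus obtain an ordinary randomized learner for $t$ given $(v,a)$, whose error is at most the adversarial error of the $k$-model learner. Apply the classical bounds with $D=V's\ge cV_k$. ∎

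## D Proof of the law for ReLU networks

**Upper bound.** The loss class has Rademacher complexity at most $CB\sqrt{\ln(2d)/m}$ on any $m$ points (Neyshabur et al., 2015, together with contraction). The loss is $B$-Lipschitz in $x$, so we may take $b=d\ln(1+Bn)$. Theorem 4.1 gives $\mathcal G_k=\tilde O(B\sqrt{(1+d/k)/n})$.

An attack changes the loss by at most $B\epsilon$. Applying Theorem 4.1 with $\mathcal N(z)=\{z\}$ therefore also gives $\mathcal G_k\le B\epsilon+CR_n$. Together with $\mathcal G_k\le1$, this proves part 1.

**Lower bound.** Each network will store an encoding of its training set. The perturbation will supply a proof that the test point is absent from that set. The next lemma lets a network of small norm check such a proof.

Let $D=2^L$ with $L\ge1$, and put $D_l=2^{L-l}$ and $\rho=(300(L+1))^{-2}$. Index the positions of a word of length $D$ by $a\in\{0,1\}^L$. Write $\operatorname{dist}$ for relative Hamming distance. Given parity checks on words of length $D_l$, let $\operatorname{viol}_l$ be the fraction violated, or zero if there are no checks. For a *proof* $y=(y^0,\dots,y^L)$ with $y^l\in\{0,1\}^{D_l}$, define

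$$E_s(a,y)=\operatorname{dist}(y^0,s)+\sum_{l=1}^L\Big[\operatorname{dist}\big(y^l,\operatorname{half}_{a_l}(y^{l-1})\big)+\operatorname{viol}_l(y^l)\Big]+\mathbf 1\{y^L=0\}.$$

Here $\operatorname{half}_0$ and $\operatorname{half}_1$ select the first and second half of a word.

**Lemma D.1.** There are parity checks on at most $\lceil2/\rho\rceil$ bits each, a code $\mathcal C\subseteq\{0,1\}^D$, and a set $\mathcal A$ of $D/2$ positions on which $\mathcal C$ takes every pattern, such that for all $s\in\mathcal C$:

- if $s_a=1$, then $E_s(a,y)=0$ for some $y$;
- if $s_a=0$, then $E_s(a,y)\ge\rho/4$ for all $y$.

*Proof.* Use no checks at levels with $\rho D_l<1$. At each other level, draw $N_l=\lfloor D_l/(2L+2)\rfloor\ge D_l/(4L+4)$ independent checks, each the parity of $\lceil2/\rho\rceil$ independent uniform positions.

A word of relative weight in $(\rho/4,\rho]$ violates each check with probability at least $(1-e^{-1})/2\ge1/4$. By Hoeffding's inequality, it violates fewer than $N_l/8$ checks with probability at most $e^{-N_l/32}$. There are at most $e^{D_l\rho\ln(e/\rho)}$ such words, and $\rho\ln(e/\rho)\le2\sqrt\rho<1/(128(L+1))$. So we can fix the checks so that every such word has $\operatorname{viol}_l\ge1/8$.

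Let $\mathcal C$ consist of the words whose dyadic blocks of length $D_l$ all pass the level-$l$ checks, for every $l$. This imposes at most $\sum_l2^lN_l\le D/2$ linear constraints. The code has dimension at least $D/2$, so $\mathcal A$ exists.

Let $s^l$ be the block of $s$ selected by $a_1,\dots,a_l$. If $s_a=1$, take $y^l=s^l$.

Conversely, suppose $E_s(a,y)<\rho/4$, and put $\mu_l=\operatorname{dist}(y^l,s^l)$. We show by induction that $\mu_l\le\rho/4$. This holds for $l=0$. If it holds for $l-1$, then $\mu_l\le2\mu_{l-1}+\rho/4\le\rho$. When $\rho D_l<1$, this forces $\mu_l=0$. Otherwise $\operatorname{viol}_l(y^l\oplus s^l)=\operatorname{viol}_l(y^l)<1/8$, which forces $\mu_l\le\rho/4$. At the last level the words are single bits, so $s_a=y^L=1$. ∎

*Proof of Theorem 5.1, part 2.* First suppose $k\le d/8$.

*The data.* Let $D$ be the largest power of two with $4Dk\le d$, so that $D\ge2$ and $D>d/(8k)$. Let $m\ge1$ be the least power of two with $mD\ge4n$. Then $m\le\max\{1,64nk/d\}$ and $m\le4n$.

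The distribution is uniform on the pairs $(t,a)\in[m]\times\mathcal A$, all with label $1$. There are at least $2n$ such pairs. The input for $(t,a)$ has three parts, and any remaining coordinates are zero:

- at most $d/4$ binary coordinates encoding $t$, as described below;
- $L\le d/4$ coordinates holding $a$;
- $k$ blocks of $2D$ coordinates, all zero.

Network $j$ reads its proof $y$ from block $j$, dividing those coordinates by $\epsilon$. It ignores the other blocks. Given a training set $T$, the rule $A_j$ chooses codewords $s^{(1)},\dots,s^{(m)}$ with $s_a^{(t)}=\mathbf 1\{(t,a)\notin T\}$ for $a\in\mathcal A$.

*Computing $E$ on binary values.* The parity of $q$ bits with sum $\Sigma$ equals $(\Sigma)_++2\sum_{i=1}^{q-1}(-1)^i(\Sigma-i)_+$. It therefore has path norm $O(q^2/\epsilon)$. Any Boolean function of four bits has path norm $O(1/\epsilon)$. Every term of $E$ except the first is an average of such functions. These terms have total path norm $O(L^5/\epsilon)$.

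We compute the first term, $\operatorname{dist}(y^0,s^{(t)})$, in one of two ways.

- If $nk\le d^2/256$, then $m\le d/4$. Encode $t$ as $x=(1+g_t)/2$, where $g_t$ is row $t$ of a Hadamard matrix of order $m$. For each position $p$, the vector $v_p=m^{-1}\sum_ts_p^{(t)}g_t$ satisfies $\|v_p\|_1\le\sqrt m$ and $\langle v_p,g_t\rangle=s_p^{(t)}$. The term equals $D^{-1}\sum_p|y_p^0-\langle v_p,2x-1\rangle|$, which has path norm $O(\sqrt m+1/\epsilon)$.
- If $\epsilon\ge1/4$, encode $t$ in binary. For each $p$, the function $\mathbf 1\{y_p^0\ne s_p^{(t)}\}$ depends on $\log_2(2m)$ bits. By Parseval's identity, its Fourier coefficients have $\ell_1$ norm at most $\sqrt{2m}$. Expanding in parities gives path norm $O(\sqrt m\log^2(2m))$.

In both cases, a network $\tilde E$ agrees with $E_{s^{(t)}}(a,y)$ on valid encodings. Its path norm is at most

$$W=(\sqrt m+1/\epsilon)\,\mathrm{polylog}(nd),$$

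a bound that does not depend on $T$ or $j$.

*Non-binary perturbations.* Each coordinate $v$ read by $\tilde E$ has two legal values, $0$ and $\kappa_v$. Here $\kappa_v=\epsilon$ in the proof block and $\kappa_v=1$ elsewhere. Let $\Lambda_v=\sum_h|a_hw_{h,v}|$, computed from the weights of $\tilde E$. This bounds the Lipschitz constant of $\tilde E$ in coordinate $v$, and $\sum_v\Lambda_v\le W$. Define

$$E'(x)=\tilde E(x)+\sum_v\Lambda_v\big[(x_v)_+-(2x_v-\kappa_v)_+\big].$$

This network has path norm at most $5W$. On any allowed perturbation of a data point, the bracket is the distance from $x_v$ to its nearest legal value. Thus $E'(x)$ is at least the value of $\tilde E$ at the rounded point, with equality if $x$ is already legal. Since $\epsilon<1/2$, rounding restores $t$ and $a$.

*The trained networks.* Put $\gamma=\min\{1,\rho B/(40W)\}$, and let $A_j$ return

$$f_j=1-\gamma+(4\gamma/\rho)E'.$$

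Its path norm is at most $1+B/2\le B$. By Lemma D.1, $f_j\ge1$ on every perturbation of a training point. Its AT loss is therefore zero.

At a point outside its training set, some setting of block $j$ gives $f_j=1-\gamma$. The blocks are disjoint, so at a point outside $S$ one perturbation achieves this for all $j$ at once. Such points have probability at least $1/2$. Every weighted average therefore has adversarial test loss at least

$$\frac\gamma2\ge\frac{\min\{1,\ B\min(\epsilon,\sqrt{d/(kn)})\}}{\mathrm{polylog}(nd)}.\tag{7}$$

*The remaining term.* For any $k$, use instead the uniform distribution on a binary cube with between $2n$ and $4n$ points, all with label $1$. By Fourier expansion, the indicator of $T$ is computed by a network $\tilde E$ of path norm at most $W=C\sqrt n\ln^2n$. Form $E'$ as above, and return $1-\gamma+\gamma E'$ with $\gamma=\min\{1,B/(10W)\}$.

This network has zero AT loss, and loss $\gamma$ at every unperturbed point outside $T$. Every weighted average thus has test loss at least

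$$\min\{1,B/\sqrt n\}/\mathrm{polylog}(n).\tag{8}$$

If $k\le d/8$, the better of (7) and (8) is at least $\Gamma/\mathrm{polylog}(nd)$. If $k>d/8$, then $\Gamma\le C\min\{1,B/\sqrt n\}$, and (8) suffices. ∎
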